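# A Width Dichotomy for Sound Axiomatizations of Identity-Free First-Order Modal Logics with Path Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order modal logics defined by general path conditions, seriality, and increasing, decreasing, or non-empty domains. The language has neither identity nor an existence predicate, and predicates are interpreted over an outer domain. We prove a dichotomy for Hilbert calculi whose schematic rules preserve truth in models. If the conditions force domains to decrease without forcing them to increase, then no such calculus with a bounded number of variables is complete. Otherwise, an explicit calculus with two variables is complete. We strengthen the lower bound to arbitrary admissible rules when the two-point irreflexive chain is allowed, and to finitely many sound schemata with quantifier strings when all path conditions are forward. The *signatures* of nested sequent systems for decreasing domains therefore do work that no finite set of sound schematic rules on formulae can do.

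## 1 Introduction

Kripke's semantics for first-order modal logic [10] gives each world its own domain of quantification. His axioms are stated without identity or an existence predicate, so they cannot say directly that an object belongs to a domain. This makes completeness delicate: Fine [4] showed that even the permutation of quantifiers must be postulated separately (see also [6]). Corsi [3] proved the resulting system $\mathsf{Q^\circ K}$ complete, along with its extensions for increasing and constant domains. She asked whether $\mathsf{Q^\circ K}$ with the Barcan formula is complete for decreasing domains [3, p. 1510], a question repeated in [2].

Sequent systems have fared better. Lyon [11] gave cut-free nested systems for all combinations of general path conditions, seriality, and domain conditions. Each component of his sequents carries a *signature*, a collection of variables known to exist there, and *reachability rules* look up such variables along paths. Lyon and Orlandelli [12, 13] developed these systems with identity, in which case a signature can be read as a formula. Without identity that reading is unavailable, and one may ask whether signatures are a convenience or a necessity.

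Our first contribution answers this question for every combination of these conditions. We measure a Hilbert calculus by its *width*, the number of individual variables needed to state its schemata, and we allow infinitely many axioms and rules. For rules that preserve truth in models, either width two suffices or no finite width does (Theorem 17). The second case occurs exactly when domains must decrease and can do so strictly. Corsi's question thus has a negative answer, and no finite set of further axioms completes her system.

Our second contribution closes two ways around the lower bound. For a class of logics that includes decreasing-domain $\mathsf K$ and $\mathsf{K4}$, merely admissible rules do not help (Theorem 19). For a class that includes decreasing-domain $\mathsf K$, $\mathsf T$, $\mathsf{K4}$ and $\mathsf{S4}$, neither do finitely many sound schemata with quantifier strings of arbitrary length (Theorem 20). We also show that varying-domain $\mathsf{S5}$ needs one axiom beyond the usual ones, whereas varying-domain $\mathsf B$ is not finitely axiomatizable under the usual rules (Theorem 21).

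The closest earlier negative results show particular systems to be incomplete: $\mathsf{Q^\circ B}$ with the Barcan formula [3], certain systems with an existence predicate [1], and logics around quantified $\mathsf{K5}$ [16]. With identity, the Barcan formula and the extended Barcan rule do suffice for decreasing-domain $\mathsf K$ (see [3] and [13, Section 2.2]).

We borrow several ideas. Approximating existence by instances of universal instantiation comes from [3, 8], and our step-by-step construction is in the tradition of [7, 9]. The lower bounds follow Monk's strategy [14] of building structures that look standard to boundedly many variables.

The paper is organized as follows. Section 2 defines the logics and calculi. Section 3 gives the systems of width two, and Section 4 proves the lower bounds. Section 5 treats symmetric frames, and Section 6 concludes.

## 2 Preliminaries

### 2.1 First-order Modal Logics

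Formulae are given by
$$\varphi ::= p(\vec x)\mid\neg\varphi\mid\varphi\lor\varphi\mid\Diamond\varphi\mid\exists x\varphi,$$
with denumerably many variables and denumerably many predicates of each arity. The symbols $\top,\bot,\land,\to,\leftrightarrow,\Box,\forall$ are the usual abbreviations. We write $FV(\varphi)$ for the set of free variables and $\varphi[y/x]$ for capture-avoiding substitution.

**Definition 1 (Frame, Model).** A *frame* $(W,R,O,D)$ consists of a non-empty set $W$ of worlds, a relation $R\subseteq W^2$, a non-empty *outer domain* $O$, and a *domain* $D(w)\subseteq O$ for each world $w$. A *model* adds a set $V(p,w)\subseteq O^n$ for each $n$-ary predicate $p$ and world $w$. Assignments $\mu$ take values in $O$. Satisfaction $M,w,\mu\Vdash\varphi$ is defined as usual, with $\exists x$ at $w$ ranging over $D(w)$. A formula is *true in $M$* iff it is satisfied at every world under every assignment.

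| Name | Frame condition | Corresponding axiom |
|---|---|---|
| $S$ | every world has a successor | $\Box\varphi\to\Diamond\varphi$ |
| $G(n,k)$ | if $wR^nu$ and $wR^kv$, then $uRv$ | $\Diamond^k\varphi\to\Box^n\Diamond\varphi$ |
| $I_d$ | if $wRu$, then $D(w)\subseteq D(u)$ | (CBF) $\Box\forall x\varphi\to\forall x\Box\varphi$ |
| $D_d$ | if $wRu$, then $D(u)\subseteq D(w)$ | (BF) $\forall x\Box\varphi\to\Box\forall x\varphi$ |
| $N_d$ | every $D(w)$ is non-empty | $\forall x\varphi\to\exists x\varphi$ |

*Figure 1.* Frame conditions and their axioms. Here $R^0$ is the identity. The constant domain condition of [11] is the conjunction of $I_d$ and $D_d$.

Throughout, $\mathcal C$ is a set of conditions from Figure 1. A *$\mathcal C$-frame* is a frame satisfying them, and $\mathsf{QK}(\mathcal C)$ is the set of *valid* formulae, those true in all models on $\mathcal C$-frames. We call $G(n,k)$ a *path condition*, and call it *forward* iff $n=0$. We write $R^*$ for the reflexive and transitive closure of $R$.

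**Remark 2.** As in [3, 10, 12, 13], we do not impose the restriction $V(p,w)\subseteq D(w)^n$ made in [11]. Under that restriction $p(y)\to\exists xp(x)$ is valid while some of its substitution instances are not, so schematic axiomatization would fail for a trivial reason. Requiring $O=\bigcup_wD(w)$ would change none of our logics, since one can add an isolated reflexive world with domain $O$.

**Definition 3.** $\mathcal C$ is *properly decreasing* iff $D_d\in\mathcal C$ and some $\mathcal C$-frame violates $I_d$.

**Proposition 4.** *$\mathcal C$ is properly decreasing iff $D_d\in\mathcal C$, $I_d\notin\mathcal C$, and the conditions that $\mathcal C$ places on $R$ hold of one of the following relations on $\{0,1\}$:*
$$R_1=\{(0,1)\},\qquad R_2=R_1\cup\{(1,1)\},\qquad R_3=R_2\cup\{(0,0)\}.$$

*Proof.* For the backward direction, take $D(0)\supsetneq D(1)\neq\emptyset$. For the forward direction, observe that:

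- $R_1$ satisfies all path conditions except $G(0,0)$, $G(1,0)$ and $G(1,1)$;
- $R_2$ satisfies $S$ and all $G(n,k)$ with $k\ge1$;
- $R_3$ satisfies $S$ and all forward conditions.

Suppose all three fail. Then $\mathcal C$ contains some $G(n,0)$, some $G(n',k')$ with $n'\ge1$, and one of $S$, $G(0,0)$, $G(1,0)$, $G(1,1)$. By the last of these, every successor has a successor.

Let $wRu$ in a $\mathcal C$-frame. If $n\geq1$, this edge extends to a path of length $n$, whose end sees $w$. If $n=0$, then $R$ is reflexive, so $wR^{n'}u$ and $wR^{k'}w$, whence $uRw$. In both cases $uR^*w$, so $D_d$ implies $I_d$. ∎

### 2.2 Proof-theoretic Preliminaries

**Definition 5 (Rule, Calculus, Width).** A *rule* is a figure $\varphi_1,\dots,\varphi_j\,/\,\varphi$, called an *axiom* when $j=0$. Its *width* is the number of variables occurring in it, free or bound.

A *substitution* $\sigma$ assigns to each $n$-ary predicate $p$ of the rule a formula $\sigma_p$ with distinguished variables $\vec t=t_1,\dots,t_n$. The other free variables of the $\sigma_p$ are the *parameters* of $\sigma$, and must not occur in the rule. Replacing each $p(\vec x)$ in a formula $\theta$ by $\sigma_p[\vec x/\vec t\,]$ gives $\sigma\theta$. Doing so throughout a rule gives an *instance* of it.

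A *calculus* is a set of rules, and its width is the supremum of their widths. Its *theorems* form the least set closed under instances of its rules, renaming of bound variables, and the maps $\varphi\mapsto\varphi[y/x]$.

Freshness conditions are expressed by omitting arguments. For example, the schema "$\varphi\to\forall x\varphi$, with $x$ not free in $\varphi$" is the axiom $p\to\forall xp$. Width limits only the variables displayed in a rule; its instances may contain any number.

**Definition 6 (Sound, Admissible).** A rule is *sound* for $\mathcal C$ iff every model on a $\mathcal C$-frame that makes its premises true makes its conclusion true. It is *admissible* iff every instance with valid premises has a valid conclusion. A calculus is *sound* iff all its rules are, and it *axiomatizes* $\mathsf{QK}(\mathcal C)$ iff its theorems are exactly the valid formulae.

Given $M$, $\sigma$ and $\mu$, the *induced valuation* interprets $p$ at $w$ as $\{\vec a\mid M,w,\mu[\vec a/\vec t\,]\Vdash\sigma_p\}$. It shows that instances of sound rules also preserve truth, so sound rules are admissible. A finite axiomatization in the ordinary sense, with modus ponens, necessitation and generalization, is a sound calculus of finite width.

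## 3 Axiomatic Systems of Width Two

We first examine the frames that path conditions generate from trees. Tree edges lead from parents to children, and subtrees are assumed to contain the root.

**Definition 7 (Closure).** A relation is *closed* iff it satisfies the path conditions in $\mathcal C$. The *closure* of a tree is the least closed relation containing its edges. A node is *cyclic* iff $\mathcal C$ contains a non-forward path condition and the node lies on a cycle (possibly a loop) of the closure. We call $(d,l,l')$ a *return triple* iff the closure of the path $0\to1\to\dots\to d+l$ contains a path of length $l'$ from $d+l$ to $d$.

Each edge of the closure of a tree already lies in the closure of a finite subtree. Moreover, preimages of closed relations are closed, which gives the following fact.

(†) If a map sends the edges of a tree into a closed relation, it sends the edges of the closure into that relation too.

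In particular, if $(d,l,l')$ is a return triple and $aR^duR^lw$ in a $\mathcal C$-frame, then $wR^{l'}u$. Note that $(0,0,0)$ is always a return triple.

**Lemma 8.** *Let $R$ be the closure of a tree.*

1. *Every $R$-successor of a cyclic node is cyclic.*
2. *If $aRb$, $a\ne b$, and $b$ is not cyclic, then $a$ is not cyclic and has smaller depth than $b$.*
3. *If some node is cyclic, then for every $l$ there is a return triple $(d,l,l')$.*

*Proof.* If all path conditions are forward, then no node is cyclic, and $aRb$ implies that $b$ is $a$ or a descendant of $a$. So assume $G(n,k)\in\mathcal C$ with $n\ge1$.

(1) Let $w$ lie on a cycle and let $wRa$. Walk $n-1$ steps backward along the cycle to $w'$, and then $k$ steps forward along it to $v$. Then $w'R^na$ and $w'R^kv$, so $aRv$ and hence $aR^*w$.

(2) By (1), the non-cyclic nodes are closed under $R$-predecessors, so they form a subtree $T'$. When a path condition produces an edge into a node, every node on its two premise paths reaches that node. By induction on the generation of $R$, the edge $aRb$ therefore lies in the closure of a finite subtree $T_0$ of $T'$.

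Let $f$ send each node of $T_0$ to the node of the same depth on a longest branch of $T_0$. By (†), $f(a)Rf(b)$. If $b$ were no deeper than $a$, then $f(b)R^*f(a)$, and the node $f(b)$ of $T'$ would be cyclic.

(3) Some finite subtree, of height $d$ say, has a cycle in its closure. Map it by depth into the path $0\to\dots\to d+l$. By (†), some $i\le d$ is cyclic in that path. By the proof of (1), every later node is cyclic and reaches its parent. Hence $d+l$ reaches $d$. ∎

**Definition 9 (The Calculus $\mathsf H(\mathcal C)$).** The calculus $\mathsf{Q^\circ K}$ has the rules of modus ponens, necessitation and generalization. Its axioms are the tautologies, $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$, the dualities $\Diamond\varphi\leftrightarrow\neg\Box\neg\varphi$ and $\exists x\varphi\leftrightarrow\neg\forall x\neg\varphi$, and
$$\forall x(\varphi\to\psi)\to(\forall x\varphi\to\forall x\psi),\qquad \varphi\to\forall x\varphi\quad(x\notin FV(\varphi)),$$
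$$(\mathrm{UI}^\circ)\ \ \forall y(\forall x\varphi\to\varphi[y/x]),\qquad\forall x\forall y\varphi\to\forall y\forall x\varphi.$$
The calculus $\mathsf H(\mathcal C)$ extends $\mathsf{Q^\circ K}$ with:

- the axioms corresponding to $\mathcal C$, and also (CBF) if all $\mathcal C$-frames satisfy $I_d$;
- the *extended Barcan rule* (cf. [3]), for all $j\ge0$ and with $x$ not free in $\varphi_0,\dots,\varphi_j$:
$$(\mathrm{EBR})\quad\frac{\neg(\varphi_0\land\Diamond(\varphi_1\land\dots\Diamond(\varphi_j\land\psi)\dots))}{\neg(\varphi_0\land\Diamond(\varphi_1\land\dots\Diamond(\varphi_j\land\exists x\psi)\dots))}$$
- for each return triple $(d,l,l')$, the *return axiom*
$$\mathrm{Ret}(d,l,l')\qquad\Box^d\,\forall z\,\Box^l\,\forall x\,(\Box^{l'}\forall z\Box^l\varphi\to\varphi).$$

This calculus has width two; for instance, $(\mathrm{UI}^\circ)$ is $\forall y(\forall x\,p(x,y)\to p(y,y))$. It is also sound. A counterexample to the conclusion of (EBR) becomes one to its premise when $x$ is assigned the witness. For a return axiom, suppose $z$ is chosen at $u$, where $aR^duR^lw$. Then $wR^{l'}u$, so the antecedent at $w$ applies to that same $z$.

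To prove completeness, we need a substitute for the statement that $y$ exists. Fix a set $O$ of variables with infinite complement. A *maximal set* is a maximal $\mathsf H(\mathcal C)$-consistent set of formulae with free variables in $O$. We write $\Gamma\lhd\Delta$ iff $\Box\varphi\in\Gamma$ implies $\varphi\in\Delta$.

**Definition 10 (Good Variable).** For $y\in X\subseteq O$, let $E(y,X)$ be the set of all formulae $\forall x\psi\to\psi[y/x]$ with $FV(\forall x\psi)\subseteq X$. We say that $y$ is *$X$-good* in $\Gamma$ iff $E(y,X)\subseteq\Gamma$.

A new witness can be made good for the variables already present. The difficulty is to keep it good for variables introduced later, and this is the purpose of the return axioms.

**Lemma 11.** *Let $y$ be $X$-good in a maximal set $\Gamma$.*

1. *If (CBF) is in $\mathsf H(\mathcal C)$ and $\Gamma\lhd\Delta$, then $y$ is $X$-good in $\Delta$.*
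2. *Let $(d,l,l')$ be a return triple and $\Theta\lhd^d\Delta\lhd^l\Gamma$. If $z$ is $(X\cup\{z\})$-good in $\Delta$, then $y$ is $(X\cup\{z\})$-good in $\Gamma$.*

*Proof.* We take the bound variable $x$ outside $O$.

(1) Let $FV(\forall x\psi)\subseteq X$. By $(\mathrm{UI}^\circ)$, necessitation and (CBF), $\forall x\Box(\forall x\psi\to\psi)$ is a theorem. As $y$ is $X$-good, $\Box(\forall x\psi\to\psi[y/x])\in\Gamma$.

(2) We may assume $z\notin X$. Let $FV(\forall x\psi)\subseteq X\cup\{z\}$, and put
$$\theta:=\psi\to\psi[y/x],\qquad\chi:=\Box^{l'}\forall z\Box^l\theta.$$
The formula $\chi$ stands in for $x=y$, in the manner of Leibniz's definition of identity, and $z$ is not free in it.

By the return axiom in $\Theta$, we have $\forall z\Box^l\forall x(\chi\to\theta)\in\Delta$. Since $z$ is good in $\Delta$, it follows that $\forall x(\chi\to\theta)\in\Gamma$. Now $\chi[y/x]$ is a theorem and $FV(\forall x\neg\chi)\subseteq X$, so the $X$-goodness of $y$ gives $\exists x\chi\in\Gamma$. Hence $\exists x(\psi\to\psi[y/x])\in\Gamma$. As $x$ is not free in $\psi[y/x]$, this formula provably implies $\forall x\psi\to\psi[y/x]$. ∎

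**Definition 12 (Network).** A *network* is a countable tree with a set $\Gamma_w$ of formulae at each node $w$. A *finite part* $P$ consists of a finite subtree with a finite subset of $\Gamma_w$ at each of its nodes. The formula $\mathrm{fm}(P)$ is the conjunction of the formulae at the root of $P$ and of all $\Diamond\mathrm{fm}(P')$, where $P'$ is the part rooted at a child. A network is *consistent* iff no $\neg\mathrm{fm}(P)$ is a theorem.

**Lemma 13.** *A consistent network remains consistent under each of the following steps at a node $w$.*

- **(s1)** *Add a suitably chosen one of $\varphi$ and $\neg\varphi$ to $\Gamma_w$.*
- **(s2)** *If $\Diamond\varphi\in\Gamma_w$, give $w$ a new child labeled $\{\varphi\}$.*
- **(s3)** *If $\exists x\varphi\in\Gamma_w$, take $y$ not free in the network and a set $X\ni y$. Add $\varphi[y/x]$ to $\Gamma_w$ and $E(y,X)$ to $\Gamma_{h(y)}$, where $h(y)$ is the root if $D_d\in\mathcal C$, and is $w$ otherwise.*

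*Proof.* The formula of a finite part provably implies that of any smaller part. For (s1), if both choices fail, then both fail over a single finite part $P$. Since $\Diamond$ distributes over $\lor$, $\mathrm{fm}(P)$ is then refutable. Step (s2) is immediate.

For (s3), suppose some $\mathrm{fm}(P')$ is refutable. We may assume that $P'$ extends an old part $P$, containing $\exists x\varphi$ at $w$, by $\varphi[y/x]$ and finitely many members of $E(y,X)$. Let $e$ be the conjunction of the latter. By $(\mathrm{UI}^\circ)$, $\forall y\,e$ is a theorem.

If $D_d\notin\mathcal C$, apply (EBR) along the branch to $w$. This refutes the part obtained from $P$ by adding $\exists y(\varphi[y/x]\land e)$ at $w$. That formula follows from $\exists x\varphi$, so $\mathrm{fm}(P)$ is refutable.

If $D_d\in\mathcal C$, use (BF) to move $\exists y$ from $w$ to the root, and conjoin $e$ there. This proves $\mathrm{fm}(P)\to\exists y\,\mathrm{fm}(P')$, so $\mathrm{fm}(P)$ is refutable by generalization. ∎

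**Theorem 14 ($\mathsf H(\mathcal C)$ Soundness and Completeness).** *If $\mathcal C$ is not properly decreasing, then $\mathsf H(\mathcal C)$ axiomatizes $\mathsf{QK}(\mathcal C)$.*

*Proof.* Suppose $\neg\varphi_0$ is not a theorem. We build a model satisfying $\varphi_0$.

*The network.* Start with one node labeled $\{\varphi_0\}$ and a finite non-empty set $X_0\supseteq FV(\varphi_0)$ of variables *in use*. Step (s1) is applied only to formulae whose free variables are in use. Step (s3) takes a new variable $y$ into use, and is applied with the set $X_y$ of all variables then in use.

A *round* for a property of nodes is a sequence of at most $\omega$ steps at nodes with that property. It is dovetailed so that every step that is or becomes applicable at such a node is performed during the round, even if it was performed in an earlier one. Each round has its own infinite supply of variables, and infinitely many variables are never used. At limits we take unions, which preserves consistency.

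As $\mathcal C$ is not properly decreasing, one of two cases applies.

- *Case A: all $\mathcal C$-frames satisfy $I_d$.* Perform one round for all nodes.
- *Case B: otherwise, so that $I_d,D_d\notin\mathcal C$.* For $i=0,1,2,\dots$, perform round $i$ for the nodes of depth $i$. Then perform round $\omega$ for the cyclic nodes. By Lemma 8(1), the nodes created in round $\omega$ are cyclic. A node that is cyclic after this round is already so at a finite stage of it.

Let $O$ be the set of variables used. Finally, apply (s1) until every $\Gamma_w$ is a maximal set.

*The frame.* Let $R$ be the closure of the tree. By consistency, $\Gamma_w\lhd\Gamma_u$ whenever $u$ is a child of $w$. The relation $\lhd$ is closed: if $G(n,k)\in\mathcal C$, $\Gamma\lhd^n\Delta$, $\Gamma\lhd^k\Theta$ and $\varphi\in\Theta$, then $\Box^n\Diamond\varphi\in\Gamma$, so $\Diamond\varphi\in\Delta$. By (†), $wRu$ implies $\Gamma_w\lhd\Gamma_u$.

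In Case A, put $D(w):=\{y\mid h(y)R^*w\}$. These domains are increasing, and they are constant if $D_d\in\mathcal C$. In Case B, let $D(w)$ consist of the variables introduced at $w$ during round $\omega$ if $w$ is cyclic, and during the round of its depth if not. In both cases, define
$$O_w:=X_0\cup\bigcup\{D(u)\mid uR^*w\}.$$
Then $D(w)\subseteq O_w$, and $wRu$ implies $O_w\subseteq O_u$.

*Claim 1. For formulae with free variables in $O_w$: if $\Diamond\varphi\in\Gamma_w$, then $\varphi$ belongs to a child of $w$; and if $\exists x\varphi\in\Gamma_w$, then $\varphi[y/x]\in\Gamma_w$ for some $y\in D(w)$.*

This is clear in Case A and for cyclic nodes. Let $w$ be a non-cyclic node of depth $i$ in Case B. By Lemma 8(2), every $u\neq w$ with $uR^*w$ is non-cyclic and has depth less than $i$. So all of $O_w$ is in use by the end of round $i$, and the formula was decided and witnessed in that round.

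*Claim 2. Every $y\in D(w)$ is $O_w$-good in $\Gamma_w$.*

Every $y\in D(w)$ is $X_y$-good in $\Gamma_w$, by construction and, in Case A, by Lemma 11(1). It suffices to add to $X_y$ finitely many variables of $O_w\setminus X_y$, one at a time, in their order of introduction.

So let $y$ be $X$-good in $\Gamma_w$ and let $z$ be the next variable, with $z\in D(u)$ and $uR^lw$. Since $X\cup\{z\}\subseteq X_z$, the variable $z$ is $(X\cup\{z\})$-good at every node whose domain contains it. If $z\in D(w)$, apply Lemma 11(2) with the triple $(0,0,0)$.

Otherwise, we are in Case B and $u\ne w$. Then $w$ is cyclic, for otherwise $z$ would come from an earlier round than $y$. Hence $y$ was introduced in round $\omega$. So was the later variable $z$, which shows that $u$ is cyclic. Lemma 8(3) supplies a return triple $(d,l,l')$, and $u$ has an $R^d$-predecessor on its cycle. Thus Lemma 11(2) applies again, proving the claim.

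*The model.* Put $V(p,w):=\{\vec y\mid p(\vec y)\in\Gamma_w\}$, and let $\mu$ be the identity on $O$. By induction on $\varphi$, whenever $FV(\varphi)\subseteq O_w$, we have $w,\mu\Vdash\varphi$ iff $\varphi\in\Gamma_w$. The $\Diamond$ case uses Claim 1 and the inclusion of $R$ in $\lhd$. The $\exists$ case uses Claims 1 and 2.

Applying Claim 1 to $\Diamond\top$ and $\exists x\top$ gives $S$ and $N_d$ when they are required. So $\varphi_0$ is satisfied at the root of a model on a $\mathcal C$-frame. ∎

## 4 Decreasing Domains

### 4.1 Sound Rules

For $m\ge1$, let $\vec z=z_1,\dots,z_m$, let $q$ be nullary, and define
$$\beta_m:=\big(\forall x\exists\vec z\,\Box r(x,\vec z)\land\Diamond\exists x\,q\big)\to\exists\vec z\,\Diamond\exists x\,(q\land r(x,\vec z)).$$

**Example 15.** The sentence $\beta_m$ is valid on decreasing domains. Suppose its antecedent holds at $w$. Take a successor $u$ satisfying $q$ and an object $a\in D(u)$. Since $a\in D(w)$, there are $\vec b$ in $D(w)$ with $\Box r(a,\vec b)$ at $w$. Then $\vec b$, $u$ and $a$ witness the consequent.

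This argument uses the fact that $a$ exists at $u$ a second time, after $\vec b$ has been chosen at $w$. In a nested proof, the signature of the $u$-component retains that fact in the meantime.

**Theorem 16.** *If $\mathcal C$ is properly decreasing, then no sound calculus of width at most $m$ proves $\beta_m$.*

*Proof.* Some $\mathcal C$-frame has an edge $w_0Ru_0$ with $D(w_0)\not\subseteq D(u_0)$. Let $U:=\{u\mid u_0R^*u\}$. By $D_d$, we have $w_0\notin U$.

Partition $\mathbb N$ into *blocks* of size $m+1$, and define a model $M$ on the same $(W,R)$ as follows.

- The outer domain is $\mathbb N\cup\{\infty\}$.
- The domain is $\{\infty\}$ on $U$ and $\mathbb N$ elsewhere.
- The predicate $q$ holds exactly on $U$.
- At every world, $r$ holds of the tuples that list a block without repetition. Other predicates are empty.

This model does not have decreasing domains, and $\beta_m$ fails at $w_0$ because $\infty$ satisfies no atom. For the same reason, an induction on $\varphi$ shows:

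(∗) At a given world of $U$, the truth value of $\varphi$ depends only on which $r$-atoms over $FV(\varphi)$ the assignment satisfies.

Let $T$ be the set of formulae satisfied at all worlds of $M$ under all $\mathbb N$-valued assignments. It is closed under substitution of variables, and $\beta_m\notin T$. It remains to show that $T$ is closed under instances of any sound rule whose set $X$ of variables has size at most $m$.

Let $\sigma$ be a substitution with parameter set $Z$ that sends the premises into $T$, and let $\mu$ be $\mathbb N$-valued. Choose $b\in\mathbb N$ whose block contains no $\mu(z)$ with $z\in Z$. Let $N$ be the model on $(W,R)$ with outer domain $\mathbb N$, with domain $\{b\}$ on $U$ and $\mathbb N$ elsewhere, and with the valuation induced by $M,\sigma,\mu$ restricted to $\mathbb N$. As $U$ is closed under successors, $N$ is based on a $\mathcal C$-frame.

We claim that for every subformula $\theta$ of the rule and every $\mathbb N$-valued $\nu$ agreeing with $\mu$ on $Z$,
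$$N,w,\nu\Vdash\theta\quad\text{iff}\quad M,w,\nu\Vdash\sigma\theta.$$
The only non-trivial case of the induction is $\exists x\theta$ at a world of $U$. Under $\nu[b/x]$, every $r$-atom over $X\cup Z$ that contains $x$ is false. Indeed, the block of $b$ has $m+1$ elements, of which $Z$ supplies none and $X$ at most $m$. By (∗), $\sigma\theta$ has the same value under $\nu[b/x]$ and $\nu[\infty/x]$, as required.

By the claim, the premises of the rule are true in $N$. So is the conclusion $\varphi$, by soundness. Hence $M,w,\mu\Vdash\sigma\varphi$ for all $w$. ∎

Theorems 14 and 16 give our main result. For finite $\mathcal C$, Proposition 4 decides which case applies.

**Theorem 17 (Dichotomy).** *For every set $\mathcal C$ of conditions from Figure 1, the following are equivalent:*

1. *$\mathsf{QK}(\mathcal C)$ is axiomatized by a sound calculus of finite width;*
2. *$\mathsf{QK}(\mathcal C)$ is axiomatized by the calculus $\mathsf H(\mathcal C)$ of width two;*
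3. *$\mathcal C$ is not properly decreasing.*

A nested sequent $\Gamma\vdash\Delta,[\Phi_1],\dots,[\Phi_n]$ without signatures is read recursively as the formula $\bigwedge\Gamma\to\bigvee\Delta\lor\bigvee_i\Box\Phi_i$. Call a system on such sequents *schematic* iff its inferences, so read, are instances of sound rules of bounded width, up to renaming of variables and equivalence in all models. This permits cut, freshness conditions, and propagation rules with arbitrary side conditions on the shape of the tree.

**Corollary 18.** *If $\mathcal C$ is properly decreasing, then no schematic nested system without signatures is complete for $\mathsf{QK}(\mathcal C)$.*

*Proof.* The set $T$ in the proof of Theorem 16 is also closed under equivalence in all models. For large $m$, it therefore contains the reading of every derivable sequent. ∎

### 4.2 Admissible Rules

Theorem 16 leaves room for rules that preserve validity without preserving truth. We now exclude these when $\mathcal C$ allows the relation $R_1$ of Proposition 4. The idea is to simulate the object $\infty$ by a substitution.

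**Theorem 19.** *Suppose $D_d\in\mathcal C$ and $\mathcal C$ contains none of $I_d$, $S$, $G(0,0)$, $G(1,0)$, $G(1,1)$. Then no calculus of finite width, sound or not, axiomatizes $\mathsf{QK}(\mathcal C)$.*

*Proof.* The rules of any calculus that axiomatizes the logic are admissible. It thus suffices to find, for each $m\ge1$, a set $T$ that omits $\beta_m$ and is closed under substitution of variables and under instances of admissible rules of width at most $m$.

A *marked model* $N$ is a model on a $\mathcal C$-frame together with:

- a finite set $H=\{1,\dots,h\}\times\{0,\dots,m\}$ of *names*, divided into the *blocks* $\{i\}\times\{0,\dots,m\}$;
- a set $I$ of worlds without successors;
- a map $c_u:O\to H$ for each $u\in I$.

It has *breadth at least $s$* iff $c_u[D(u)]$ meets at least $s$ blocks for every $u\in I$.

The model $N^\infty$ is obtained by adding $\infty$ to the outer domain and changing each $u\in I$ as follows. The domain becomes $\{\infty\}$ and $q$ becomes true. The predicate $r$ holds of those tuples from $O$ whose names list a block without repetition. Other predicates become empty. Property (∗) then holds at each $u\in I$.

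Put $\varphi\in T$ iff there is an $s$ such that, for all marked $N$ of breadth at least $s$, $\varphi$ holds throughout $N^\infty$ under all $O$-valued assignments. This set is closed under substitution of variables. To see that $\beta_m\notin T$, use $R_1$ with $O=D(0)=D(1)=H$, $I=\{1\}$, $c_1$ the identity, and $h$ arbitrarily large.

Consider an admissible rule with conclusion $\varphi$ and variable set $X$, where $|X|\le m$. Let $\sigma$, with parameter set $Z$, send the premises into $T$ with a common bound $s\ge1$. Fix a marked $N$ of breadth at least $s+|Z|$ and an $O$-valued $\mu$. We show that $\sigma\varphi$ holds throughout $N^\infty$ under $\mu$.

*A new substitution.* Take a nullary predicate $e$ and unary predicates $n_a$, for the names $a\in H$ of $N$, that occur in no $\sigma_p$. Order $H$, and let $\mathrm{Name}_a(x)$ say that $a$ is the first name with $n_a(x)$, or that there is none and $a$ is the last name. Let $\iota$ be the conjunction of $e$, $\Box\bot$, and formulae stating that:

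- at least $s$ blocks contain a name $a$ with $\exists x\,\mathrm{Name}_a(x)$;
- no such block contains the name of any $z\in Z$.

Every model $K$ on a $\mathcal C$-frame, with an assignment $\nu$, now yields a marked model $K_\nu$ of breadth at least $s$. Its set $I$ consists of the worlds satisfying $\iota$ under $\nu$, and its names are given by the formulae $\mathrm{Name}_a$.

Let $\psi$ be a formula without the new predicates and with bound variables outside $Z$. Form $\psi^\circ$ by the following successive changes.

1. Replace all $\Diamond$-subformulae, and all atoms containing a bound variable, by $\bot$.
2. Erase the quantifiers.
3. Among the remaining atoms of $\psi$, replace $q$ by $\top$, each $r$-atom by its definition in terms of names, and every other atom by $\bot$.

Thus $\psi^\circ$ computes in $K$ the value that $\psi$ has at a world of $I$ in $K_\nu^\infty$. Define recursively
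$$\psi^\ast:=(\iota\land\psi^\circ)\lor(\neg\iota\land\psi'),$$
where $\psi'$ is $\psi$ with each immediate subformula $\chi$ replaced by $\chi^\ast$. Call an assignment *suitable* iff it takes values in the outer domain of $K$ and agrees with $\nu$ on $Z$. By induction, under suitable assignments $\psi^\ast$ has the same value in $K$ as $\psi$ has in $K_\nu^\infty$.

Let $\tau_p:=(\sigma_p)^\ast$. For every subformula $\theta$ of the rule and every suitable $\nu'$, we have
$$K,w,\nu'\Vdash\tau\theta\quad\text{iff}\quad K_\nu^\infty,w,\nu'\Vdash\sigma\theta.\tag{‡}$$
The atomic case was just shown, and the only other non-trivial case is $\exists x\theta$ at $u\in I$. By $\iota$, the domain of $u$ in $K$ is non-empty, and no member $b$ of it has its name in the same block as the name of a parameter. As in Theorem 16, every $r$-atom over $X\cup Z$ containing $x$ is false under $\nu'[b/x]$. By (∗), each such $b$ is interchangeable with $\infty$ in $\sigma\theta$. This proves (‡).

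Since $K$ and $\nu$ were arbitrary, (‡) shows that the $\tau$-instances of the premises are valid. By admissibility, so is $\tau\varphi$.

*Returning to $N$.* Obtain $K$ from $N$ by making $e$ true exactly on $I$ and interpreting the $n_a$ according to the maps $c_u$. Also, for each $u\in I$, remove from $D(u)$ every object whose name shares a block with some $c_u(\mu(z))$, where $z\in Z$.

At least $s$ blocks survive, and $u$ has no successors, so $K$ is based on a $\mathcal C$-frame. Under $\mu$, the formula $\iota$ holds exactly on $I$. Hence $K_\mu^\infty$ and $N^\infty$ differ only on the new predicates. By (‡) and the validity of $\tau\varphi$, the formula $\sigma\varphi$ holds throughout $N^\infty$ under $\mu$. ∎

### 4.3 Quantifier Strings

For $j\ge1$, the *$j$-th power* $\theta^{(j)}$ of a formula replaces each variable $x$ by a string $x^1,\dots,x^j$, each $\exists x$ by $\exists x^1\cdots\exists x^j$, and each $n$-ary predicate by its own $nj$-ary one. Powers of rules are defined likewise. They formalize schemata with quantifier strings, since non-empty strings of unequal length can be padded with vacuous variables.

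Each $\beta_m$ follows from $\beta_1^{(m)}$, so one might hope that finitely many such schemata suffice. We refute this with the help of a labeled sequent system.

**Theorem 20.** *Suppose $D_d\in\mathcal C$, $I_d\notin\mathcal C$, and all path conditions in $\mathcal C$ are forward. Let $\mathsf F$ be a finite sound calculus. Then the powers of the rules of $\mathsf F$ do not axiomatize $\mathsf{QK}(\mathcal C)$, even together with all rules that preserve truth in every model.*

*Proof.* For $m\geq1$, let $\delta_m:=\Box(q\to\bigvee_{i=1}^mr(y_i,z_m))$, and for $i<m$ let
$$\delta_i:=p(z_i)\land\forall y_{i+1}(\Diamond s(y_{i+1},z_i)\to\exists z_{i+1}\delta_{i+1}).$$
Define
$$\alpha_m:=\Diamond q\land\forall z\Box(q\to\forall y\neg r(y,z))\land\forall z(p(z)\to\Box(q\to\exists y\,s(y,z)))\land\exists z_0\delta_0.$$

The sentence $\neg\alpha_m$ is valid on decreasing domains. Suppose $\alpha_m$ holds at $w$, and fix a successor $u$ satisfying $q$. Using the last two conjuncts alternately, choose $z_0,y_1,z_1,\dots,y_m,z_m$ with each $y_i$ in $D(u)\subseteq D(w)$ and each $z_i$ in $D(w)$. Then some $r(y_i,z_m)$ holds at $u$, contradicting the second conjunct.

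*The model $M_m$.* Consider sequences of natural numbers of length at most $m$. Those of length $m$ are *leaves*, and $an$ denotes $a$ extended by $n$. The objects are $\mathbf z_a$ for all $a$, $\mathbf y_a$ for non-empty $a$, and $\mathbf g_a$ for non-leaves $a$.

The worlds are a root $o$ and all functions $f$ that assign to each leaf one of its non-empty prefixes. Every world sees itself, $o$ sees every world, and there are no other edges. The domain of $o$ consists of the $\mathbf y$- and $\mathbf z$-objects, and the domain of each $f$ consists of the $\mathbf g$-objects. The true atoms are:

- at every world, $p(\mathbf z_a)$, $s(\mathbf g_a,\mathbf z_a)$ and $s(\mathbf y_{an},\mathbf z_a)$, for all non-leaves $a$ and all $n$;
- at each $f$, also $q$ and $r(\mathbf y_{f(a)},\mathbf z_a)$, for all leaves $a$.

The sentence $\alpha_m$ holds at $o$. For its last conjunct, start from the empty sequence and answer each $\mathbf y_a$ with $\mathbf z_a$.

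Say that an assignment *mentions* a leaf $a$ in a formula iff it gives some free variable the value $\mathbf z_a$. Since $f$ sees only itself and quantifies only over $\mathbf g$-objects, induction on formulae gives two facts.

- **(F1)** Truth at $f$ depends on $f$ only through its values on mentioned leaves.
- **(F2)** Truth at $f$ is unchanged when the value $\mathbf y_{an}$ of a variable is replaced by $\mathbf g_a$, provided $f$ sends no mentioned leaf to $an$.

We show that for large $m$, all instances of powers of rules of $\mathsf F$ preserve truth in $M_m$. It follows that $\neg\alpha_m$ is not a theorem.

*Labeled proofs.* Let $\mathcal C':=\{G(0,0),G(0,2),D_d,N_d\}$. Every $\mathcal C'$-frame is a $\mathcal C$-frame, so each rule $\varphi_1,\dots,\varphi_k/\varphi$ of $\mathsf F$ is sound for $\mathcal C'$.

We use the labeled calculus for $\mathcal C'$ (see [15, Chapter 12] and [11, Section 3], omitting the domain shift rule). Its initial sequents have the same labeled atom on both sides. It has the usual Boolean rules and the following rules, read bottom-up and applied only to labels already present.

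- $(\Diamond_l)$ replaces $w:\Diamond\psi$ on the left by $wRu$ and $u:\psi$, with $u$ fresh.
- $(\Diamond_r)$ adds $u:\psi$ on the right, given $wRu$ and $w:\Diamond\psi$ on the right.
- $(\exists_l)$ replaces $w:\exists x\psi$ on the left by $y\in D(w)$ and $w:\psi[y/x]$, with $y$ fresh.
- $(\exists_r)$ adds $w:\psi[y/x]$ on the right, given $y\in D(w)$ and $w:\exists x\psi$ on the right.
- $(nd)$ adds $y\in D(w)$, with $y$ fresh.
- Relational rules add the atoms required by reflexivity, transitivity and $D_d$.

We add a rule $(hyp)$ that puts any $w:\varphi_i[\vec y/\vec x]$ on the left. Then $\vdash w:\varphi$ is derivable. Otherwise, fair proof search gives a saturated branch with no initial sequent. The atoms on its left define a model on a $\mathcal C'$-frame that satisfies the formulae on the left and none on the right. By $(hyp)$ every $\varphi_i$ is true in this model, while $\varphi$ is not, contradicting soundness.

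Fix one derivation for each rule of $\mathsf F$, and let $m$ exceed all their heights.

*Realizations.* Suppose $\sigma$ gives an instance of the $j$-th power of a rule of $\mathsf F$ whose premises are true in $M_m$ and whose conclusion is not. Write $\hat\psi$ for $\sigma(\psi^{(j)})$, keeping the parameters distinct from all the $x^i$.

A *realization of rank $t$* of a labeled sequent consists of an assignment $\mu$ and a partition of the labels into classes. One possibly empty class, the *root class*, is located at $o$. Every other class $\kappa$ is located at a world $f_\kappa$ and carries a set $A_\kappa$ of sequences. A leaf $a$ counts as *mentioned* iff $\mathbf z_a$ is the value of a parameter, or of some $x^i$ with $x$ free in the sequent. We require the following.

- **(a)** At the location of $w$, $\hat\psi$ is true if $w:\psi$ is on the left, and false if it is on the right.
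- **(b)** If $wRu$ occurs, then $w$ is in the root class or in the class of $u$.
- **(c)** If $x\in D(w)$ occurs, then each $\mu(x^i)$ is in $D(o)$. If moreover $w$ is in a non-root class $\kappa$, then each $\mu(x^i)$ is some $\mathbf y_c$ with $c\in A_\kappa$.
- **(d)** For each non-root $\kappa$, every leaf has at most $t$ prefixes in $A_\kappa$, and $f_\kappa(a)\notin A_\kappa$ for mentioned leaves $a$.

The end sequent has a realization of rank $0$, and initial sequents have none. To reach a contradiction, we show that if the conclusion of an inference has a realization of rank $t<m$, then some premise has one of rank $t+1$.

The Boolean rules, the relational rules and $(\Diamond_r)$ are immediate from (a)–(c). For $(hyp)$, give any new variables $\mathbf g$-objects as values. For $(\Diamond_l)$, put $u$ in the class of $w$ if the witnessing world is the location of $w$. Otherwise $w$ is in the root class, and we start a new class at the witnessing world with $A_\kappa=\emptyset$. For $(\exists_r)$, use (c) in the root class, and (c), (d) and (F2) elsewhere.

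For $(\exists_l)$ in the root class, give $y^1,\dots,y^j$ witnessing values. For each newly mentioned leaf $a$ and each $\kappa$, reset $f_\kappa(a)$ to a non-empty prefix of $a$ outside $A_\kappa$. One exists because $t<m$. By (F1), condition (a) is preserved.

For $(\exists_l)$ in a non-root class $\kappa$, let $\mathbf g_{a_1},\dots,\mathbf g_{a_j}$ be witnesses. Choose $n$ larger than every entry of the $a_i$ and of the mentioned leaves. Set $\mu(y^i):=\mathbf y_{a_in}$ and add each $a_in$ to $A_\kappa$. No $a_in$ is a prefix of a mentioned leaf, so the second part of (d) holds, and (F2) gives (a). No $a_in$ is a proper prefix of another, so each leaf gains at most one prefix in $A_\kappa$, however large $j$ is.

Finally, $(nd)$ is treated as $(\exists_l)$ for $\exists x\top$. ∎

## 5 Symmetric Frames

We now show that the return axioms cannot be dropped from Theorem 14. We do so for $\mathsf{S5}$ and $\mathsf B$, two of the logics considered in [10].

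**Theorem 21.**

1. *Let $\mathcal C=\{G(0,0),G(1,1)\}$, and let $\mathsf{Q^\circ S5}$ be $\mathsf{Q^\circ K}$ with the axioms for $\mathcal C$. Then $\mathsf{Q^\circ S5}$ is incomplete, even with (EBR). It axiomatizes $\mathsf{QK}(\mathcal C)$ once the single axiom $\mathrm{Ret}(0,1,1)$ is added.*
2. *Let $G(1,0)\in\mathcal C\subseteq\{G(1,0),G(0,0),S,N_d\}$. Then no set of axioms of bounded modal depth axiomatizes $\mathsf{QK}(\mathcal C)$ under modus ponens, necessitation, generalization and (EBR).*

*Proof.* Given the symmetry axiom, $\neg(\alpha\land\Diamond\gamma)$ and $\neg(\Diamond\alpha\land\gamma)$ are interderivable. So the premise of (EBR) can be brought to the form $\neg(\chi\land\psi)$ with $x\notin FV(\chi)$. Generalizing and reversing these steps derives the conclusion of (EBR).

Also, $\mathrm{Ret}(0,0,0)$ follows from $(\mathrm{UI}^\circ)$ and permutation. For $\mathsf{S5}$ we have $R^*=R$, so Claim 2 of Theorem 14 needs only the further triple $(0,1,1)$. This proves the positive part of (1).

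For the negative parts, fix $l\geq1$ and define a structure $P_l$. Its worlds are $0,\dots,l$, with $iRi'$ iff $|i-i'|\le1$, and its objects are the natural numbers. The predicate $q_0$ holds only at $0$, and $q_1$ only at $l$. At every world, $r(a,b)$ holds iff $a$ is even, $b$ is odd, and $a<b$. Other predicates are empty.

The connectives and $\Diamond$ have their usual meaning, while the quantifiers are read in a way reminiscent of the "new" quantifier of [5]. The formula $\exists x\varphi$ holds:

- at $0$, iff $\varphi$ holds for all sufficiently large even values of $x$;
- at $l$, iff $\varphi$ holds for all sufficiently large odd values of $x$;
- elsewhere, iff $\varphi$ holds for the value $0$.

The *pattern* of an assignment on finitely many variables records their parities and the $r$-atoms they satisfy. It determines the pattern obtained by adding $0$, an even number above all odd values, or an odd number above all even values. By induction, truth at a world depends only on the pattern of the free variables.

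Let $\theta$ have modal depth less than $l/2$ and be true in all ordinary models on this path with non-empty domains. We claim that every instance $\sigma\theta$ holds in $P_l$, at any world $i$ and under any $\mu$.

One end of the path is at distance at least $l/2$ from $i$. Suppose it is $l$; the other case is the same with the ends and parities exchanged. Choose an even $a$ above the values of $\mu$ on the parameters and on the variables of $\theta$. Let $N$ be the ordinary model on the path with $D(0)=\{a\}$, domain $\{0\}$ elsewhere, and the valuation induced by $P_l,\sigma,\mu$.

Consider assignments that agree with $\mu$ on the parameters and are bounded by $a$ on the variables of $\theta$. Under these, a subformula $\theta'$ has the same value in $N$ as $\sigma\theta'$ has in $P_l$, at each world whose distance from $l$ exceeds the modal depth of $\theta'$. This follows by induction, since at world $0$ the value $a$ gives the same pattern as any larger even number. As $\theta$ is true in $N$, the claim follows.

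The claim covers the quantifier axioms of $\mathsf{Q^\circ K}$, which have modal depth $0$. The modal axioms of $\mathsf{Q^\circ K}$ and the symmetry axiom hold because $\Diamond$ is interpreted as usual, and for $l=1$ so do the $\mathsf{S5}$ axioms. Truth in $P_l$ is preserved by substitution of variables and by the rules of $\mathsf{Q^\circ K}$, and hence by (EBR).

However, the sentence
$$q_0\land\exists x\Diamond^l(q_1\land\exists z\Box^lr(x,z))\ \to\ \Diamond^l(q_1\land\exists z\Diamond^l(q_0\land\exists x\,r(x,z)))$$
is valid on symmetric frames and fails at world $0$ of $P_l$. In the antecedent $z$ is chosen after $x$, so $r(x,z)$ holds; in the consequent the order is reversed, so it fails. Taking $l=1$ completes (1). Taking $l$ larger than twice the depth bound gives (2). ∎

## 6 Conclusion

For the identity-free logics given by Figure 1, we have determined when a sound calculus of finite width exists. When domains are not properly decreasing, the information stored in signatures can be recovered with the extended Barcan rule and two-variable axioms. When they are, no finite width suffices, and no schematic nested system without signatures is complete.

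Two questions remain open. First, Theorem 19 relies on worlds without successors, and we do not know whether admissible rules yield a calculus of finite width for a logic such as decreasing-domain $\mathsf{S4}$. Second, Theorem 20 is restricted to forward conditions, and finitely many schemata with quantifier strings may suffice for a logic such as decreasing-domain $\mathsf{KD45}$.
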